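# HOW MUCH ISOMETRY THE COLORING THEOREM NEEDS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fix $k\ge2$. Throughout, $B$ is a real matrix with at most $p$ columns, each of Euclidean length one, and $B_T$ is the span of the columns indexed by $T$.

**Definition 1.** *Let $\delta\in(0,1)$. The matrix $B$ has $(s,\delta)$-lower-RIP if $\|Bx\|^2\ge(1-\delta)\|x\|^2$ for every $s$-sparse $x$. It has $(s,\delta)$-RIP if also $\|Bx\|^2\le(1+\delta)\|x\|^2$ for these $x$.*

**Definition 2.** *Let $V$ be a $k$-dimensional subspace. Then $B$ explains $V$ within $\varepsilon$ if every unit vector of $V$ is within $\varepsilon$ of some $B_T$ with $|T|\le k$. We call $T$ a color of that vector. The subspace is monochromatic up to error $E$ if a single such $T$ serves all its unit vectors within $E$.*

If $V$ is monochromatic up to $E<1$, then $\dim B_T=k$. Principal angles between subspaces of equal dimension are symmetric, so in this case

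$$\text{every unit vector of }B_T\text{ is within }E\text{ of }V.\tag{1}$$

The coloring theorem of Hillar and Rhea [7, §4] treats $k=2$. Under RIP of order 4, with $\delta$ and $\varepsilon$ small, a plane explained within $\varepsilon$ is monochromatic up to $O(\varepsilon)$, however many columns $B$ has. We show that order $2k$ is exactly where this independence of $p$ begins, and we measure what lower orders cost. For $2\le s\le2k$ put

$$h=\lfloor s/2\rfloor,\qquad \gamma=\frac{k-h}{k-1}.$$

**Theorem 1.** *Suppose $2\le s\le 2k$ and $B$ has $(s,\delta)$-lower-RIP. Suppose $B$ explains $V$ within $\varepsilon\le c\,p^{-\gamma}$. Then $V$ is monochromatic up to error $C\varepsilon$. Here $c,C>0$ depend only on $k$ and $\delta$.*

Our main result limits any improvement.

**Theorem 2.** *Suppose $2\le s\le2k-1$ and $n\ge k$. Suppose*

$$\beta<\begin{cases}\gamma&\text{if }s\le4\text{ or }s\ge2k-4,\\[2pt] \max\left\{\dfrac{\gamma}{16},\dfrac{k-s+2}{k-1}\right\}&\text{if }5\le s\le 2k-5.\end{cases}$$

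*Then there is $\delta\in(0,1)$ such that, for all large $p$, some $B$ with $(s,\delta)$-lower-RIP and some number $m$ of rows has both of the following properties:*

- *it explains every $k$-dimensional coordinate subspace of $\mathbb R^n\subset\mathbb R^m$ within $p^{-\beta}$;*
- *each of its columns is at distance at least $1/\sqrt2$ from $\mathbb R^n$.*

*By (1), none of these subspaces is monochromatic up to any error below $1/\sqrt2$.*

So, among exponents valid for every $\delta$, the exponent $\gamma$ is optimal for $s\le4$ and for $s\ge2k-4$. This covers every order when $k\le4$. For $5\le s\le2k-5$ we do not find the exact exponent, but we find it within a factor 16, uniformly in $k$ and $s$. The $\delta$ in Theorem 2 depends on $k$ and $\beta$ and may be close to 1.

The same threshold applies to the almost recovery condition of the robust ACS conjecture [7], when the learned dictionary may be wider than the true one.

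**Corollary 1.** *Suppose $k+2\le s\le2k$ and $B$ has $(s,\delta)$-lower-RIP. Suppose $A$ has $n>k$ unit columns and $(2k,\delta)$-lower-RIP. Suppose each $k$-sparse $a$ with $\|a\|\le1$ has a $k$-sparse $f(a)$ with $\|Aa-Bf(a)\|\le\varepsilon\le cp^{-\gamma}$. Then there are an injection $\pi$ and signs such that $\|Ae_i\pm Be_{\pi(i)}\|\le C\varepsilon$ for all $i$. Here $c,C>0$ depend only on $k$ and $\delta$.*

Theorem 2, with $A$ the inclusion of $\mathbb R^n$, limits the exponent here in the same way.

Hillar and Sommer [8] and Garfinkle and Hillar [6] assume no isometry for $B$ and pigeonhole over all $\binom pk$ colors. The analogous volume count in our setting needs $\varepsilon\lesssim p^{-k}$, which is the order Werman [14] found for coverings by spanned hyperplanes. Theorem 1 improves this to $p^{-1}$ already at $s=2$. At the other end, Nelson, Karaletsos and Locatello [12] assume isometry on unions of two supports, and Bhalla et al. [3] assume coherence below $1/(2k-1)$. Sparse representations beyond the uniqueness range are counted in [1], and our counting step is a robust form of the Hamming bound. We know of no earlier noise thresholds for the intermediate orders.

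The examples come from subsets of abelian groups with many equal sums and no short relations. Section 4 turns such sets into dictionaries, and Sections 5 and 6 construct them. Below, $c$ and $C$ denote positive constants that may depend on fixed parameters, but not on the sizes $p,q$ or on $\varepsilon$.

## 2. First example

**Proposition 1.** *Suppose $n\ge k$. For all large $p$ there is a $B$ with $\left(s,\frac{s-1}{2k-1}\right)$-RIP for every $2\le s\le2k-1$ that explains all $k$-dimensional coordinate subspaces of $\mathbb R^n$ within $Cp^{-1/(k-1)}$. Its columns are at distance at least $\sqrt{2/3}$ from $\mathbb R^n$.*

*Proof.* Take a $Cp^{-1/(k-1)}$-net of the $k$-sparse unit vectors of $\mathbb R^n$ with at most $p/k$ points. For each net point $w$, let $u_{w,1},\dots,u_{w,k}$ be the unit vertices of a centered regular simplex in a new orthogonal copy of $\mathbb R^{k-1}$. With $\mu=1/(2k-1)$, use the columns

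$$\sqrt\mu\,w+\sqrt{1-\mu}\,u_{w,l}.$$

The $k$ columns belonging to $w$ sum to $k\sqrt\mu\,w$. Two of them have inner product $\mu-\frac{1-\mu}{k-1}=-\mu$. Columns belonging to $w\ne w'$ have inner product $\mu\langle w,w'\rangle$. Gershgorin's theorem gives the RIP constant $(s-1)\mu$. □

For $k=2$, the coloring theorem therefore fails under $(3,\frac23)$-RIP, at noise $O(1/p)$.

The RIP constants in Proposition 1 cannot be lowered. Suppose $B$ has $(s,\delta)$-RIP and $x$ has $j\ge s$ nonzero entries. Since $B^TB-I$ has zero diagonal, the standard average over $s$-subsets of the support gives

$$|x^T(B^TB-I)x|\le\frac{j-1}{s-1}\delta\|x\|^2.$$

If $\delta<\frac{s-1}{2k-1}$, then $B$ has RIP of order $2k$, and Theorem 1 applies with $\gamma=0$.

## 3. Coloring at Every Order

Suppose $B$ has $(s,\delta)$-lower-RIP, and put $\tau=\sqrt{1-\delta}/6$. For disjoint index sets $F$ and $E\neq\emptyset$, define

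$$\sigma_F(E)=\min\{\operatorname{dist}(Bx,V+B_F):\operatorname{supp}x\subseteq E,\ \|x\|=1\}.$$

Call $E$ a *circuit over $F$* if it is minimal among nonempty sets satisfying $\sigma_F(E)\le\tau^{|E|}$.

**Lemma 1** (Few Circuits)**.** *Suppose $|F|+e\le k$. Then there are at most $Cp^{(e-h)_+}$ circuits of size $e$ over $F$.*

*Proof.* For each circuit choose a minimizing unit vector $x$. We claim that $|x_i|\ge\tau^{e-1}/2$ throughout the circuit. This is clear for $e=1$. For $e\ge2$, deleting a smaller entry would leave a vector of norm at least $11/12$ whose image is within $\tau^e+\tau^{e-1}/2\le\frac23\tau^{e-1}$ of $V+B_F$. That contradicts minimality.

Fix the set $E_0$ of the $(e-h)_+$ smallest indices of the circuit. Let $W=V+B_{F\cup E_0}$, so $\dim W\le2k$. Deleting the entries of $x$ in $E_0$ gives an $h$-sparse $x'$ with $\operatorname{dist}(Bx',W)\le\tau^e$. Two different circuits with the same $E_0$ give vectors $x',x''$ with

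$$\|Bx'-Bx''\|\ge\sqrt{1-\delta}\,\tau^{e-1}/2=3\tau^e.$$

The projections of the $Bx'$ onto $W$ are thus $\tau^e$-separated, and they lie in a ball of radius $\sqrt k$. So there are at most $C$ of them. □

A *chain* of length $j\ge0$ is a sequence $E_1,\dots,E_j$ of total size at most $k$, in which each set is a circuit over the union of the earlier ones. Let $F$ be the union of a chain and $\Pi_F$ the orthogonal projection onto $B_F$.

**Lemma 2** (Short Chains Are Transverse)**.** *Suppose the chain has length $j$. Then $(I-\Pi_F)|_V$ has at least $k-j$ singular values that are at least $c$.*

*Proof.* Delete one index from each $E_i$, leaving $F'\subseteq F$. Let $x$ be supported in $F'$, and let $x^i$ be its part in $E_i$. By minimality of $E_i$,

$$\tau^k\|x^i\|\le\operatorname{dist}(Bx^i,V+B_{E_1\cup\dots\cup E_{i-1}})\le\operatorname{dist}(Bx,V)+\sqrt k\sum_{l>i}\|x^l\|.$$

Downward induction on $i$ gives $\|x\|\le C\operatorname{dist}(Bx,V)$. Hence $\|y\|\le C\operatorname{dist}(y,V)$ for all $y\in B_{F'}$.

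The vectors $v\in V$ with $\Pi_Fv\in B_{F'}$ form a subspace of codimension at most $j$. They satisfy $\|\Pi_Fv\|\le C\|v-\Pi_Fv\|$, and so $\|v\|\le C\|v-\Pi_Fv\|$. □

*Proof of Theorem 1.* Let $v$ lie in the unit ball of $V$, and choose a $k$-sparse $b$ with $\|v-Bb\|\le\varepsilon$. Take a maximal chain inside $\operatorname{supp}b$, with union $F$, and put $R=\operatorname{supp}b\setminus F$. If $R\ne\emptyset$, maximality gives $\sigma_F(R)>\tau^k$, so the part of $b$ in $R$ has norm at most $\tau^{-k}\varepsilon$. In either case $\operatorname{dist}(v,B_F)\le C\varepsilon$. The unit ball of $V$ is therefore covered by the sets

$$U_F=\{v\in V:\|v\|\le1,\ \|(I-\Pi_F)v\|\le C\varepsilon\},$$

one for each chain.

For a chain of length $j\ge1$,

$$\sum_i(|E_i|-h)_+\le\big(k-j-(h-1)\big)_+\le\gamma(k-j).$$

The first inequality is trivial if every term vanishes. Otherwise keep one positive term and bound each other term by $|E_i|-1$. The second uses $k-j\le k-1$. By Lemma 1 there are at most $Cp^{\gamma(k-j)}$ chains of length $j$, and this also holds for $j=0$.

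By Lemma 2, the chains of length less than $k$ cover volume at most $C\sum_{j<k}(p^\gamma\varepsilon)^{k-j}$. For small $c$ this is at most half the ball. There are at most $C$ chains of length $k$, so one of them has $\operatorname{vol}U_F$ bounded below by a positive constant. If $E=\|(I-\Pi_F)|_V\|$ is positive, $U_F$ lies in a slab of width $C\varepsilon/E$. Hence $E\le C\varepsilon$. □

*Proof of Corollary 1.* Fix $i$ and a set $J\ni i$ of $k+1$ indices. For $j\in J$, the matrix $B$ explains $A_{J\setminus j}$ within $\varepsilon/\sqrt{1-\delta}$. Let $T_j$ be the color given by Theorem 1.

By (1), all columns in $\bigcup_jT_j$ are within $C\varepsilon$ of the $(k+1)$-dimensional space $A_J$. Since $s\ge k+2$ and $c$ is small, there are at most $k+1$ such columns. The $T_j$ are distinct, because $\operatorname{dist}(Ae_j,A_{J\setminus j})\ge\sqrt{1-\delta}$. So they are all the $k$-subsets of one $(k+1)$-set.

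The column $b$ missing from $T_i$ lies in every other $T_j$. For each $j\ne i$ we can thus write $b=Ax^j+O(\varepsilon)$, with $x^j$ supported in $J\setminus j$. Lower-RIP makes the $x^j$ agree up to $O(\varepsilon)$, so all their entries except the $i$th are $O(\varepsilon)$. Hence $b=\pm Ae_i+O(\varepsilon)$. Different $i$ give different $b$, again by lower-RIP for $A$. □

## 4. From Sums to Dictionaries

A *relation* in a subset $X$ of an abelian group is an identity $a_1x_1+\dots+a_jx_j=0$, where $j\ge 1$, the $x_i\in X$ are distinct, and the $a_i$ are nonzero integers with $\sum a_i=0$. Its *length* is $j$ and its *height* is $\max|a_i|$.

**Definition 3.** *A number $\rho>0$ is $(k,s)$-attainable if for every $\eta>0$ there is a $D$ with the following property. For every $H\ge2$ and all large $q$, there are an abelian group $G$ of order at most $q^D$, generated by at most $D\log_Hq$ elements, and a set $X\subseteq G$ with $|X|\le q$, such that*

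- *$X$ has no relation of length at most $s$ and height at most $H$;*
- *at least $q^{\rho-\eta}$ of the $k$-subsets of $X$ have the same sum.*

It suffices to check this along a geometric progression of values of $q$, with $|X|=O(q)$. Attainability persists when $s$ decreases. It also persists when $k$ increases by one: adjoin the generator of a new factor $\mathbb Z/q$ to $X$ and to each subset.

The next lemma converts the exact absence of relations into a bound that is uniform in $q$.

**Lemma 3** (Digits)**.** *Suppose $\rho$ is $(k,s)$-attainable, $s\ge2$, and $\eta>0$. Then there is a $K$ such that, for all large $q$, there are at most $q$ Euclidean vectors $z_\xi$ of norm at most $K$ with these properties. At least $q^{\rho-2\eta}$ of their $k$-subsets sum to zero, and*

$$\|x\|\le K\Big(\Big|\sum x_\xi\Big|+\Big\|\sum x_\xi z_\xi\Big\|\Big)\quad\text{for every real }s\text{-sparse }x.\tag2$$

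*Proof.* Take $D$ from Definition 3. Let $M$ be a large integer, put $H=s!M^s$, and take the corresponding $G$ and $X$.

Write $G$ as a product of at most $D\log_Hq$ cyclic groups, and expand least nonnegative residues in base $M$. Each $\xi\in G$ gets a digit vector $\hat\xi\in\{0,\dots,M-1\}^t$, where $t\le2D\log_Mq$. A homomorphism $\mathbb Z^t\to G$ sends $\hat\xi$ to $\xi$. Given the sum of $k$ group elements, the sum of their digit vectors has at most $k^t$ possible values, because each carry and each modular overflow lies in $\{0,\dots,k-1\}$.

Choose a prime $Q\in(sHM,2sHM]$ and a linear map $\Phi:\mathbb F_Q^t\to\mathbb F_Q^{2t}$ that sends every nonzero vector to one with at least $t/2$ nonzero entries. A random map fails with probability at most $Q^t\cdot4^tQ^{t/2}\cdot Q^{-2t}<1$. Let $y_\xi$ be the base-$M$ digit vector of $\Phi(\hat\xi\bmod Q)$. It has at most $C_st$ entries, with $C_s$ depending only on $s$.

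Applying the carry count twice, at least a fraction $k^{-(1+C_s)t}$ of our $k$-subsets have the same value of $\sum y_\xi$. Fix $M$ so large that this fraction is at least $q^{-\eta}$.

Now take distinct $\xi_1,\dots,\xi_j\in X$ with $j\le s$. Each coordinate of $y_{\xi_1},\dots,y_{\xi_j}$ gives a pattern in $\{0,\dots,M-1\}^j$. Call a pattern *frequent* if it occurs at least $t/(4M^s)$ times. We claim that the frequent patterns and $(1,\dots,1)$ span $\mathbb R^j$.

If not, Cramer's rule gives a nonzero integer vector $a$, with entries at most $H$ in absolute value, orthogonal to all of them. Then $\sum a_iy_{\xi_i}$ has at most $t/4$ nonzero entries, and so does $\Phi(\sum a_i\hat\xi_i)$. Hence $\sum a_i\hat\xi_i\equiv0\pmod Q$. Since $Q>sHM$, this vector is zero, and we get a forbidden relation in $X$.

Only finitely many spanning sets of patterns exist, independently of $q$. So $z_\xi=y_\xi/\sqrt t$ satisfies (2) with a uniform $K$. Finally, subtract $1/k$ of the common sum from every $z_\xi$. This is a translation by a bounded vector, so it only changes $K$. □

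**Proposition 2.** *Suppose $2\le s\le2k-1$ and $\rho$ is $(k,s)$-attainable. Then the conclusion of Theorem 2 holds for every $\beta<\rho/(k-1)$.*

*Proof.* Take the vectors of Lemma 3, with $\eta$ small. Assign to each $\xi$ a vertex $u_\xi$ of a centered regular simplex in $\mathbb R^{k-1}$ whose vertices have length $\sqrt k$. A random assignment shows that we can make $N\ge k^{-k}q^{\rho-2\eta}$ of the zero-sum subsets receive all $k$ vertices. Call these subsets *edges*. The vectors $\tilde z_\xi=(u_\xi,z_\xi)$ sum to zero on every edge.

Any $h\le k-1$ distinct simplex vertices are independent. So for $h$-sparse $x$ we have $|\sum x_\xi|\le C\|\sum x_\xi u_\xi\|$, and (2) gives

$$\|x\|\le C\Big\|\sum x_\xi\tilde z_\xi\Big\|.\tag3$$

*The columns.* Fix a $k$-set $S\subseteq[n]$ and $i\in S$. A *block* for $(S,i)$ consists of the columns $(w_\xi,\tilde z_\xi)$. Here $w_\xi\in\mathbb R^n$ is supported in $S$, its $i$th entry is $1/k$, and its other entries in $S$ are independent and uniform in $[-1,1]$. Each block places its $\tilde z_\xi$ in its own orthogonal summand. The columns of an edge sum to a vector of $\mathbb R^n$ supported in $S$, with $i$th entry 1.

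*Explaining.* Consider a cube of half-width $N^{-1/(k-1)}\le\frac12$ centered in $[-1,1]^{S\setminus i}$. Let $Y$ count the edges whose sum, with its $i$th entry dropped, lies in this cube. A sum of $k\ge2$ uniform variables has density bounded above and below on $[-\frac32,\frac32]$, so $c\le\mathbb EY\le C$. Of two distinct edges, the second has a vertex outside the first. Conditioning on all other vertices shows that both hit the cube with probability at most $C/N^2$. Thus $\mathbb EY^2\le C$, and $\Pr(Y>0)\ge c$.

Cover $[-1,1]^{S\setminus i}$ by $O(N)$ such cubes. With positive probability, $C\log N$ independent blocks hit them all. Choose such blocks for every $(S,i)$, and let $B$ collect their columns. Dividing a $k$-sparse unit vector by an entry of largest absolute value shows that it is within $CN^{-1/(k-1)}$ of a multiple of an edge sum.

*Lower-RIP.* Split an $s$-sparse $x$ into its parts $x^\nu$ in the various blocks. At most one part has more than $h$ nonzero entries. For every other part, (3) and orthogonality give $\|x^\nu\|\le C\|Bx\|$. The exceptional part $x^0$ therefore satisfies $\|Bx^0\|\le C\|Bx\|$. Both $\frac1k\sum x^0_\xi$ and $\sum x^0_\xi z_\xi$ are components of $Bx^0$, so (2) gives $\|x^0\|\le C\|Bx\|$.

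The column lengths are bounded above and below, so normalizing them leaves $(s,\delta)$-lower-RIP with $\delta<1$ independent of $q$. The distance assertion follows from $\|w_\xi\|\le\sqrt k\le\|\tilde z_\xi\|$. There are $O(q\log q)$ columns. Take $q=\lfloor p^{1-\eta}\rfloor$ with $\eta$ small enough. □

## 5. Spheres and Moments

Both constructions here use Behrend's observation [2] that a sphere has no three collinear points. The first combines it with a classical interpolation fact (see [4]), whose proof we include.

**Lemma 4** (Progressions)**.** *Suppose $k\ge3$. Then $2$ is $(k,2k-3)$-attainable.*

*Proof.* Put $e=k-2$. We first show that if a set of at most $2e+1$ points has no $e+2$ on a line, then the tensors $(1,P)^{\otimes e}$ of its points are linearly independent.

Fix a point $P$ of the set. Group the others by the line joining them to $P$, and list them group by group. Groups have size at most $e$, so the $i$th and $(i+e)$th points lie in different groups. For each $i\le e$, choose an affine function that vanishes at those of the two points that exist, but not at $P$. The product has degree at most $e$ and is nonzero only at $P$ within the set. This proves independence.

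Now fix a large $t$ and let $M\to\infty$. For $x,y\in\{1,\dots,M\}^t$, consider the progression

$$P_l=(l,x+ly),\qquad 0\le l\le k-1.$$

At least $M^{2t}/(tM^2)^3$ pairs $(x,y)$ share the values of $\|x\|^2$, $\langle x,y\rangle$ and $\|y\|^2$. Keep only these. They use $O(M^t)$ points, and the points at each level $l$ lie on a sphere. Let $X$ consist of the integer tensors

$$(-1)^l\binom{k-1}{l}(1,P)^{\otimes e},\qquad P\text{ a point at level }l.$$

The $(k-1)$st difference of a polynomial of degree at most $k-2$ vanishes. Hence any $k$ collinear points, one at each level, give a subset of $X$ with sum zero. With $q=M^t$ there are at least $cq^{2-6/t}$ such subsets.

Suppose at most $2k-3$ elements of $X$ are linearly dependent. Then $k$ of their points lie on a line. A line within one level contains at most two of our points, so this line has exactly one point at each level. A second such line would require $2k-1$ points in all. Removing one point of the line thus leaves an independent set, and every dependence is a multiple of the zero sum along the line. Its coefficients do not sum to zero, so it is not a relation.

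Finally, reduce modulo $q^k$. The entries are $O(M^e)$, so for large $q$ this creates no relation of length at most $2k-3$ and height at most $H$. The group $(\mathbb Z/q^k)^{(t+2)^e}$ meets the requirements of Definition 3. Since $t$ is arbitrary, the lemma follows. □

The next construction uses one moment fewer than a BCH code and compensates by a real lift. This is the method of Yekhanin [15], and we claim no novelty for it. We prove the form we need.

**Lemma 5** (Moments)**.** *Suppose $3\le s\le k+1$. Then $k-s+2$ is $(k,s)$-attainable.*

*Proof.* Fix $\eta$ and $H$. Consider the systems

$$\sum_{i=1}^sa_it_i^{\,j}=0\quad(0\le j\le s-2),\qquad t_1,\dots,t_s\text{ distinct},\tag4$$

with integers $0<|a_i|\le H$ summing to zero. They are invariant under affine changes of variable, so normalize $t_1=0$ and $t_2=1$. The Jacobian matrix $(ja_it_i^{j-1})_{j\ge1,\,i\ge3}$ is nonsingular over $\mathbb C$, so each normalized system has finitely many complex solutions.

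Encode distinctness by the equation $y\prod_{i<l}(t_i-t_l)=1$. The resulting ideal over $\mathbb Q$ has a finite zero set, so it contains a nonzero polynomial in $t_3$. Clear denominators and multiply over all $a$. We obtain a nonzero $f\in\mathbb Z[x]$ such that every solution of (4), in any field, satisfies

$$f\left(\frac{t_3-t_1}{t_2-t_1}\right)=0.\tag5$$

By Chebotarev's theorem, infinitely many primes $Q$ lie under a prime of the splitting field of $f$ whose Frobenius is complex conjugation. Take such a $Q>H$, large enough that it does not divide the leading coefficient $\Delta$ of $f$ and that distinct roots have distinct reductions. Nonreal roots then reduce into $\mathbb F_{Q^2}\setminus\mathbb F_Q$. For odd $\nu$, the roots of $f$ in $\mathbb F=\mathbb F_{Q^\nu}$ are therefore reductions of real roots, and they lie in $\mathbb F_Q$.

Let $\mathcal O$ be the ring of real algebraic integers in the splitting field. It has some rank $g$ over $\mathbb Z$, and it reduces onto $\mathbb F_Q$. In a fixed basis, let $\Omega\subset\mathcal O$ be the box with coordinates in $\{1,\dots,\lfloor c_0Q^{1/g}\rfloor\}$. Choose $c_0>0$, independent of $Q$, so that all elements

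$$x_1-x_2\qquad\text{and}\qquad\Delta(x_3-x_1)-\Delta\lambda(x_2-x_1),$$

with $x_i\in\Omega$ and $\lambda$ a real root of $f$, have field norm less than $Q$ in absolute value. Such an element is zero if its reduction is zero.

Thus $\Omega^\nu$ injects into $\mathbb F_Q^\nu\cong\mathbb F$, and three distinct points of its image satisfying (5) come from collinear points of $\Omega^\nu\subset\mathbb R^\nu$. The squared length takes $O(\nu^g)$ values on $\Omega^\nu$. Let $X_0\subset\mathbb F$ be the image of the most populous sphere. It contains no solution of (4). With $q=Q^\nu$, we have $|X_0|\ge q^{1-\eta}$ once $Q$ and then $\nu$ are large.

Put $X=\{(t,\dots,t^{s-2}):t\in X_0\}\subset\mathbb F^{s-2}$. It has no relation of length $s$ and height at most $H$, and Vandermonde's determinant excludes shorter ones. Some sum is shared by at least $\binom{|X_0|}{k}q^{-(s-2)}$ of its $k$-subsets. The group has order $q^{s-2}$ and $(s-2)\nu\le(s-2)\log_Hq$ generators. Since $\eta$ is arbitrary, the lemma follows. □

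## 6. K3 Surfaces

For $s$ near $3k/2$, the preceding constructions give only $\rho=2$, while Theorem 1 allows $\rho$ of order $k$. To get this order we use a curve in its Jacobian, where all hyperplane sections have the same sum. Curves in Jacobians are a known source of Sidon sets [5]. Here we need to control relations of length nearly twice the degree, with arbitrary integer coefficients.

Fix $r\ge3$ and $e\ge4$, and put $d=2r-2$. There is a complex K3 surface $\Sigma\subset\mathbb P^r$ of degree $d$, embedded by a complete linear system $|L|$, with $\operatorname{Pic}\Sigma=\mathbb ZL$ [9]. Since $L$ generates the Picard group, every hyperplane section of $\Sigma$ is reduced and irreducible. We use three standard facts [9, 10].

- *Serre's construction.* Suppose $Z\subset\Sigma$ is finite, and every section of $eL$ vanishing at all but one point of $Z$ vanishes on $Z$. Then there is a rank two bundle $\mathcal E$ with $0\to\mathcal O\to\mathcal E\to\mathcal I_Z(eL)\to0$. We call such a $Z$ *Cayley–Bacharach*.
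- *Bogomolov's inequality.* A rank two bundle with $c_1^2>4c_2$ is not slope semistable.
- *Mukai's inequality.* A slope stable sheaf $\mathcal F$ of rank $\nu$ on $\Sigma$ satisfies $2\nu(\chi(\mathcal F)-\nu)-c_1(\mathcal F)^2\le2$.

The next two lemmas are the arguments of Reider [13] and Lazarsfeld [11], respectively.

**Lemma 6.** *Suppose $Z\ne\emptyset$ is Cayley–Bacharach and $|Z|<2(e-2)d$. Then $Z$ lies on a hyperplane, and $|Z|>2d$.*

*Proof.* The bundle $\mathcal E$ has $c_1^2=e^2d\ge8(e-2)d>4|Z|=4c_2$. So it has a saturated invertible subsheaf $\mathcal O((e-j)L)$ with $j<e/2$, and $|Z|=c_2\ge j(e-j)d$. This subsheaf has no nonzero map to $\mathcal O$, so it maps nontrivially to $\mathcal I_Z(eL)$. Hence a nonzero section of $jL$ vanishes on $Z$, and $j\ge1$. The bound on $|Z|$ forces $j=1$. Then $|Z|\ge(e-1)d>2d$. □

**Lemma 7.** *Suppose $\Lambda$ is a hyperplane section of $\Sigma$, possibly singular, and $\psi$ is a nonconstant rational function on $\Lambda$. Then the sections $\ell'\in H^0(\Lambda,L)$ for which $\psi\ell'$ is regular form a space of dimension at most $r/2$.*

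*Proof.* The sheaf $\mathcal A=\mathcal O_\Lambda+\psi\mathcal O_\Lambda$ is globally generated and torsion-free of rank one on $\Lambda$, and $\nu=h^0(\mathcal A)\ge2$. Since $\omega_\Lambda=L|_\Lambda$, the space in question is $\operatorname{Hom}(\mathcal A,\omega_\Lambda)$, which has dimension $h^1(\mathcal A)$.

Let $\mathcal F$ be the kernel of $H^0(\mathcal A)\otimes\mathcal O_\Sigma\to\mathcal A$. It has rank $\nu$, first Chern class $-L$, and $\chi(\mathcal F)=\nu+h^1(\mathcal A)$.

The determinant of a nonzero subsheaf $\mathcal F'\subseteq\mathcal F$ embeds in a trivial bundle, so $c_1(\mathcal F')=jL$ with $j\le0$. If $j=0$, that embedding is constant. Then, off a finite set, $\mathcal F'=W\otimes\mathcal O_\Sigma$ for a nonzero subspace $W\subseteq H^0(\mathcal A)$. The sections in $W$ would vanish generically on $\Lambda$, which is impossible. So $j\le-1$, and $\mathcal F$ is slope stable. Mukai's inequality gives $\nu\,h^1(\mathcal A)\le(d+2)/2=r$. □

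Now let $\Gamma\in|eL|$ be a smooth curve. It is irreducible, spans $\mathbb P^r$, has degree $ed$, and has canonical bundle $eL|_\Gamma$. Kodaira vanishing gives $H^1(\Sigma,(1-e)L)=0$, so every section of $L|_\Gamma$ is a linear form. For nonzero integers $a_1,\dots,a_j$ with sum zero, define

$$R_a=\Big\{(P_1,\dots,P_j)\in\Gamma^j:\ P_i\text{ distinct},\ \sum a_iP_i\text{ is a principal divisor}\Big\}.$$

**Lemma 8** (Few Moving Relations)**.** *Suppose $j<2(e-2)d$. Suppose $Y$ is an irreducible component of $R_a$ on which no $P_i$ is constant. Then $\dim Y\le r/2$.*

*Proof.* Give $Y$ its reduced structure and work near a general point $y=(P_i)$. Choose a local coordinate $z$ at each $P_i$. A tangent vector $v\in T_yY$ then has scalar components $v_i$. No $P_i$ is constant, so a general $v$ has all $v_i\ne0$. Differentiating the Abel–Jacobi map gives

$$\sum_ia_iv_i\,\frac{\omega}{dz}(P_i)=0\quad\text{for every holomorphic differential }\omega\text{ on }\Gamma.\tag6$$

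Hence $\{P_i\}$ is Cayley–Bacharach. By Lemma 6, $j>2d$ and the $P_i$ lie on a hyperplane $\ell=0$. This hyperplane is unique, since two hyperplane sections of $\Sigma$ share at most $d$ points. Let $\Lambda=\Sigma\cap\{\ell=0\}$.

Near $y$ we may choose the form $\ell$ to vary holomorphically, with a constant vanishing order $m_i\ge1$ on $\Gamma$ at each moving point $P_i$. The map from $Y$ to hyperplanes has finite fibers, so it is an immersion at a general point. The derivatives $\ell'=\partial_v\ell$, taken modulo $\ell$, thus form a subspace $U\subseteq H^0(\Lambda,L)$ of dimension $\dim Y$. On $\Gamma$, the function $\ell'/\ell$ has principal part $-m_iv_i/z$ at $P_i$.

By (6) and Serre duality, there is a meromorphic function $\phi$ on $\Gamma$ with principal parts $-a_iv_i/z$ at the $P_i$ and no other poles. Then $\phi\ell$ is a regular section of $L|_\Gamma$, so it is a linear form $\ell''$. We have

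$$\ell''(P_i)=a_i\,\ell'(P_i)\quad\text{for all }i.$$

When $m_i=1$ this follows by comparing principal parts, and when $m_i\ge2$ both sides vanish.

For two tangent vectors, the quadric $\ell_1''\ell_2'-\ell_2''\ell_1'$ therefore vanishes at more than $2d$ points of $\Lambda$. As $\Lambda$ is integral of degree $d$, the quadric vanishes on $\Lambda$. So the rational function $\psi=\ell''/\ell'$ on $\Lambda$ does not depend on $v\ne0$.

Suppose $\psi$ is a constant $\lambda$. Then $\ell''-\lambda\ell'$ is a multiple of $\ell$, so $\phi-\lambda\ell'/\ell$ is constant on $\Gamma$. Taking all $v_i\ne0$ and comparing principal parts gives $a_i=\lambda m_i$ for every $i$. This is impossible, because the $m_i$ are positive and the $a_i$ are nonzero with sum zero. So $\psi$ is nonconstant, and Lemma 7 gives $\dim U\le r/2$. □

**Proposition 3.** *Suppose $r\ge3$, $e\ge4$ and $d=2r-2$. Then $r/2$ is $\big(ed,\ 2(e-2)d-1\big)$-attainable.*

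*Proof.* Fix $H$. There are finitely many vectors $a$ of length less than $2(e-2)d$ and height at most $H$. Remove from $\Gamma$ the finitely many points that occur as a constant coordinate on a component of one of these $R_a$. Call the remaining curve $\Gamma^\circ$. By Lemma 8, each $R_a\cap(\Gamma^\circ)^j$ has dimension at most $r/2$.

These varieties, the Jacobian $J$ of $\Gamma$, and a base point $P_0$ are defined over a finitely generated subring of $\mathbb C$. After inverting an element of this ring, the dimension bounds hold in every fiber, and the curve stays smooth, geometrically irreducible and nondegenerate of degree $ed$. Reduce modulo a maximal ideal to reach a finite field.

A general hyperplane cuts $ed$ distinct points of $\Gamma^\circ$, and different hyperplanes cut different sets. So the variety of ordered sections of this kind has dimension $r$. Pass to a finite extension $\mathbb F_{q_0}$ over which an $r$-dimensional geometric component is defined. For large powers $q$ of $q_0$, the Lang–Weil estimates give:

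- $O(q)$ points in $\Gamma^\circ(\mathbb F_q)$;
- at least $cq^r$ hyperplane sections consisting of $ed$ such points;
- $O(q^{r/2})$ relations of the relevant length and height among the classes $[P-P_0]\in J(\mathbb F_q)$.

All these hyperplane sections have the same sum in $J(\mathbb F_q)$.

Choose a prime $Q=O(q^{r/2})$ larger than $H$ and than the number of relations. Label the points independently and uniformly by $\theta(P)\in\mathbb Z/Q$. The labels satisfy any given relation with probability $1/Q$, so some labeling satisfies none. Put

$$X=\{([P-P_0],\theta(P)):P\in\Gamma^\circ(\mathbb F_q)\}\subset J(\mathbb F_q)\times\mathbb Z/Q.$$

At least $cq^r/Q\ge c'q^{r/2}$ sections have the same label sum. If $\Gamma$ has genus $g$, the group has order $O(q^{g+r/2})$ and at most $2g+1$ generators. The genus does not depend on $H$, as Definition 3 requires. □

*Proof of Theorem 2.* Proposition 1 settles $s\in\{2k-2,2k-1\}$. By Proposition 2, Lemma 4 settles $s\in\{2k-4,2k-3\}$, and Lemma 5 gives every $\beta<(k-s+2)/(k-1)$ for $3\le s\le k+1$. That bound equals $\gamma$ at $s=3$ and $s=4$, and the example for $s=3$ also serves $s=2$. For $s>k+1$ the bound is not positive.

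It remains to reach every $\beta<\gamma/16$. Put $t=2k-s$, so that $k-h=\lceil t/2\rceil$. If $t\le32$, then $\gamma/16\le1/(k-1)$ and Proposition 1 suffices. Otherwise take

$$r=\lfloor t/16\rfloor+1\ge3,\qquad d=2r-2\le t/8\le k/4,\qquad e=\lfloor k/d\rfloor\ge4.$$

Then $ed\le k$ and $2(e-2)d-1\ge2k-6d\ge s$. By Proposition 3 and the remarks after Definition 3, $r/2$ is $(k,s)$-attainable. Since $r/2\ge(t+1)/32\ge(k-h)/16$, Proposition 2 completes the proof. □

## References

[1] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, A. Rudra, *Sparse approximation, list decoding, and uncertainty principles*, arXiv:1404.5190.

[2] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA 32 (1946).

[3] U. Bhalla et al., *Do sparse autoencoders capture concept manifolds?*, arXiv:2604.28119.

[4] D. Eisenbud, M. Green, J. Harris, *Cayley–Bacharach theorems and conjectures*, Bull. Amer. Math. Soc. 33 (1996).

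[5] A. Forey, J. Fresán, E. Kowalski, *Sidon sets in algebraic geometry*, Int. Math. Res. Not. (2024).

[6] C. J. Garfinkle, C. J. Hillar, *On the uniqueness and stability of dictionaries for sparse representation of noisy signals*, arXiv:1606.06997.

[7] C. J. Hillar, D. Rhea, *A robust ACS conjecture*, manuscript.

[8] C. J. Hillar, F. T. Sommer, *When can dictionary learning uniquely recover sparse data from subsamples?*, arXiv:1106.3616.

[9] D. Huybrechts, *Lectures on K3 Surfaces*, Cambridge University Press, 2016.

[10] D. Huybrechts, M. Lehn, *The Geometry of Moduli Spaces of Sheaves*, 2nd ed., Cambridge University Press, 2010.

[11] R. Lazarsfeld, *Brill–Noether–Petri without degenerations*, J. Differential Geom. 23 (1986).

[12] W. Nelson, T. Karaletsos, F. Locatello, *Toward identifiable sparse autoencoders*, arXiv:2605.31245.

[13] I. Reider, *Vector bundles of rank 2 and linear systems on algebraic surfaces*, Ann. of Math. 127 (1988).

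[14] M. Werman, *Planks through points: covering by spanned flats, optimal and random*, arXiv:2612.32629.

[15] S. Yekhanin, *Nonlinear fixed-distance codes via real lifts of moment configurations*, arXiv:2610.19960.
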